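# A short derivation of the topological derivative for networks of elastic strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a star of elastic strings in time-harmonic motion whose center is replaced by a connected subgraph of size $\delta$. The stiffness matrices are symmetric, positive definite and constant along the edges, and the frequency is not an eigenfrequency of the star. We give a short proof of the formula of Leugering and Sokolowski for the derivative of the energy at $\delta=0$. The proof consists of an exact identity for the change of energy and the invertibility of one matrix. It uses no asymptotic ansatz. A convergent expansion of the displacement follows as a by-product.

*Mathematics Subject Classification.* 34B45, 49Q12, 74K05.

*Key words and phrases.* Metric graphs, elastic strings, topological derivative, reciprocity.

## 1. Introduction

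A recurring question in the design of elastic networks is whether a joint at which many strings meet should be opened up into a small cycle, or into some other small graph. The topological derivative, see e.g. Sokolowski and Zochowski [11], answers this question to first order in the size of the inserted graph.

For metric graphs this quantity was studied by Leugering and Sokolowski [8, 9]. The main result of [9], Theorem 6.1, expresses the derivative of the energy as a quadratic form in the displacement and the strains at the unperturbed joint. Its proof computes the Steklov–Poincaré map of the subgraph, expands it about its pole at $\delta=0$, and matches it with an assumed expansion of the solution. The energies of the old and the new edges are then expanded separately. Gugat, Qian and Sokolowski [7] also use domain decomposition to treat a small cycle in control problems for the wave equation.

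Short edges have been investigated for quantum graphs as well. See Berkolaiko, Latushkin and Sukhtaiev [2] and Cacciapuoti [4] for limit operators, and Borisov [3] for the analyticity of the resolvent. These papers treat scalar operators with far more general nodal conditions than ours. Derivatives with respect to a *positive* edge length are given by Hadamard-type formulas. See Friedlander [6], Colin de Verdière [5, Appendix A] and Berkolaiko and Kuchment [1] for eigenvalues, and Özcan and Täufer [10] for the torsional rigidity.

In this paper we obtain the formula of [9] as a Hadamard formula at length zero. We parametrize each edge by $[0,1]$ and take displacement and force as unknowns. The equations are then affine in the edge lengths, and nothing blows up when a length vanishes. The product rule gives the change of energy exactly (Lemma 2.1). A square linear system, invertible at $\delta=0$, allows us to pass to the limit (Lemma 3.1). These two facts yield the derivative (Theorem 4.1). We need no Steklov–Poincaré map, no matching of expansions and no theory of self-adjoint extensions, and we use no result from the papers cited.

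The formula is due to [9], and our contribution is the proof. Its ingredients have precedents. Rescaling edges to a fixed length is standard, see [1]. Lemma 2.1 is a form of Betti's reciprocity theorem. The substitution in Lemma 3.1 has the shape of the two-term expansions in [9] and [3], but serves here as an exact change of unknowns.

We now fix the setting, which is that of [9, Sections 4–6]. The star has $n\ge2$ edges $[0,\ell_i]$, joined at $x=0$. Displacements take values in $\mathbf R^d$. All stiffness matrices are constant, symmetric and positive definite. Given $\omega\ge0$ and $u_1,\dots,u_n\in\mathbf R^d$, the unperturbed problem is

$$
\begin{cases}
K_ir_i''+\omega^2r_i=0\ \text{ on }(0,\ell_i),\qquad r_i(\ell_i)=u_i,\\
r_1(0)=\dots=r_n(0),\qquad \sum_iK_ir_i'(0)=0.
\end{cases}\tag{1.1}
$$

Let $\rho_i>0$, and let $\delta>0$ be small. We shorten edge $i$ to $[\delta\rho_i,\ell_i]$ and call its new initial vertex $v_i$. These are the *long* edges. The vertices $v_1,\dots,v_n$ are then joined by the *short* edges of a graph $G_s$ with edge set $E_s$. The short edge $ij\in E_s$, $i<j$, runs from $v_i$ to $v_j$ and has length $\delta\tau_{ij}>0$ and stiffness $K_{ij}$. We write $j\leftrightarrow i$ for adjacency in $G_s$ and put $\tau_{ji}=\tau_{ij}$, $K_{ji}=K_{ij}$.

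The index $e$ ranges over all edges, long and short. Let $d_{ei}$ be $1$ if $e$ ends at $v_i$, $-1$ if it starts there, and $0$ otherwise. The perturbed problem is

$$
\begin{cases}
K_er_e''+\omega^2r_e=0\ \text{ on every edge},\qquad r_i(\ell_i)=u_i,\\
r\text{ is continuous at }v_i,\qquad \sum_ed_{ei}K_er_e'(v_i)=0,\qquad i=1,\dots,n.
\end{cases}\tag{1.2}
$$

The energy of a solution $r^\delta$ is

$$
\mathcal E^\delta=\frac12\sum_e\int_e\Big(K_e(r_e^\delta)'\cdot(r_e^\delta)'-\omega^2|r_e^\delta|^2\Big)\,dx,\tag{1.3}
$$

and $\mathcal E^0$ denotes the same expression for the star. Throughout we assume:

**(H1)** The graph $G_s$ is connected.

**(H2)** For $u=0$, problem (1.1) has only the zero solution.

Both assumptions underlie [9], where (H1) is needed to pass from (5.60) to (5.63) and (H2) makes the unperturbed solution unique. Since (1.1) imposes $2nd$ linear conditions on $2nd$ constants of integration, (H2) gives exactly one solution $r^0$. Its displacement and forces at the center are denoted by

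$$
c:=r^0(0),\qquad f_i:=K_i(r_i^0)'(0),\qquad f:=(f_1,\dots,f_n).
$$

Finally, let $A$ be the weighted Laplacian of $G_s$, the symmetric operator on $(\mathbf R^d)^n$ with

$$
(Az)_i=\sum_{j\leftrightarrow i}\frac{K_{ij}}{\tau_{ij}}(z_i-z_j),\qquad
z\cdot Az=\sum_{ij\in E_s}\frac{K_{ij}}{\tau_{ij}}(z_j-z_i)\cdot(z_j-z_i).\tag{1.4}
$$

We always have $\sum_i(Az)_i=0$. By (H1), $Az=0$ holds exactly when $z_1=\dots=z_n$. If $Az=f$, then $z\cdot Az=z\cdot f=f\cdot A^+f$, where $A^+$ is the pseudoinverse.

## 2. Displacements and forces on a star with a subgraph

The edge lengths are

$$
L_i^\delta=\ell_i-\delta\rho_i,\qquad L_{ij}^\delta=\delta\tau_{ij}.
$$

Thus $L_e^0-L_e^\delta=\delta\sigma_e$, where $\sigma_i:=\rho_i$ and $\sigma_{ij}:=-\tau_{ij}$.

We parametrize each edge affinely by $s\in[0,1]$. Let $y_e(s)$ be the displacement $r_e$, and $p_e(s)$ the force $K_er_e'$, at the point with parameter $s$. With a dot for $d/ds$, problem (1.2) becomes

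$$
\dot y_e=L_e^\delta K_e^{-1}p_e,\qquad \dot p_e=-L_e^\delta\,\omega^2y_e,\tag{2.5}
$$

$$
y_i(1)=u_i,\qquad y\text{ is continuous at }v_i,\qquad \sum_ed_{ei}\,p_e(v_i)=0,\qquad i=1,\dots,n.\tag{2.6}
$$

These equations make sense for $\delta=0$ too.

**Definition 2.1.** For $\delta\ge0$, a solution $(y,p)$ of (2.5), (2.6) is called a *$\delta$-state*. Its energy is

$$
\mathcal E(y,p)=\frac12\sum_eL_e^\delta\int_0^1\big(p_e\cdot K_e^{-1}p_e-\omega^2|y_e|^2\big)\,ds .
$$

This is (1.3) in the new variables. For $\delta=0$ only the long edges contribute.

**Lemma 2.1.** *If $(y,p)$ is a $\delta$-state and $(y^0,p^0)$ is a $0$-state, then*

$$
\mathcal E(y,p)-\mathcal E(y^0,p^0)=\frac\delta2\sum_e\sigma_e\int_0^1\big(p_e\cdot K_e^{-1}p_e^0+\omega^2y_e\cdot y_e^0\big)\,ds.\tag{2.7}
$$

*Proof.* Whenever $y$ and $p$ satisfy (2.6), the boundary terms at each $v_i$ cancel, so that

$$
\sum_e\int_0^1\frac d{ds}(p_e\cdot y_e)\,ds=\sum_ip_i(1)\cdot u_i.\tag{2.8}
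$$

Here $y$ and $p$ may come from different states. If they come from the same state, then (2.5) shows that the left side is $2\mathcal E(y,p)$. Again by (2.5),

$$
\frac d{ds}\big(p_e\cdot y_e^0-p_e^0\cdot y_e\big)=(L_e^0-L_e^\delta)\big(p_e\cdot K_e^{-1}p_e^0+\omega^2y_e\cdot y_e^0\big).
$$

Integrate and sum over $e$. By (2.8), the left side gives $\sum_i(p_i(1)-p_i^0(1))\cdot u_i$, which is twice the difference of the energies. $\square$

## 3. Dependence on the size of the subgraph

A $0$-state need not be unique, because a constant force can circulate around any cycle of $G_s$. We single out the right one by measuring differences of nodal displacements in units of $\delta$.

**Lemma 3.1.** *Assume (H1), (H2). For small $\delta>0$ there is exactly one $\delta$-state $(y^\delta,p^\delta)$. It is a power series in $\delta$, uniformly convergent on $[0,1]$. The constant term $(y^0,p^0)$ is a $0$-state which represents $r^0$ on the long edges. On the short edges,*

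$$
y_{ij}^0\equiv c,\qquad p_{ij}^0\equiv\frac{K_{ij}}{\tau_{ij}}(z_j^0-z_i^0),\qquad\text{where }Az^0=f.\tag{3.9}
$$

*Proof.* Put $z_1=0$. As unknowns take vectors $a,z_2,\dots,z_n\in\mathbf R^d$ and one vector $q_e\in\mathbf R^d$ for each edge. If $e$ starts at $v_i$, let $(y_e,p_e)$ solve (2.5) with

$$
y_e(0)=a+\delta z_i,\qquad p_e(0)=q_e.
$$

We impose one equation for each long edge, each short edge and each vertex $v_i$:

$$
y_i(1)=u_i,\qquad \int_0^1p_{ij}\,ds=\frac{K_{ij}}{\tau_{ij}}(z_j-z_i),\qquad \sum_ed_{ei}\,p_e(v_i)=0.\tag{3.10}
$$

This is a square linear system for $(a,z,q)$. Its matrix $M(\delta)$ is an entire function of $\delta$, since (2.5) is solved by a matrix exponential.

Let $\delta>0$. Any nodal displacements can be written uniquely as $a+\delta z_i$ with $z_1=0$. Moreover, (2.5) gives

$$
y_{ij}(1)=a+\delta z_i+\delta\tau_{ij}K_{ij}^{-1}\int_0^1p_{ij}\,ds,
$$

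so the middle equation of (3.10) says that $y_{ij}(1)=a+\delta z_j$. Hence the solutions of (3.10) correspond bijectively to the $\delta$-states.

Let $\delta=0$, and consider any solution of (3.10). On the short edges $y$ and $p$ are constant, so $y_{ij}\equiv a$ and $p_{ij}\equiv K_{ij}(z_j-z_i)/\tau_{ij}$. Since also $y_i(0)=a$, we have a $0$-state. The last equation of (3.10) reads $(Az)_i=q_i$, whence $\sum_iq_i=0$. The long edges therefore carry a solution of (1.1), which is $r^0$ by (H2). Thus

$$
a=c,\qquad q_i=f_i,\qquad Az=f.
$$

For $u=0$ this gives $a=0$, $q_i=0$ and $Az=0$. Then $z=0$ by (H1) and $z_1=0$, and so $q_{ij}=0$. Hence $M(0)$ is invertible, and $M(\delta)^{-1}$ exists and is analytic near $0$. The solution $(a^\delta,z^\delta,q^\delta)$ of (3.10) defines the required family. $\square$

The computation of the topological derivative needs nothing more, and the reader may proceed to Section 4. For comparison with [9, Theorem 5.1], we also read off the expansion of the displacement. We continue $r_i^\delta$ to the real line as a solution of its differential equation, and put $m_i:=\frac12\sum_{j\leftrightarrow i}\tau_{ij}$.

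**Theorem 3.1.** *Assume (H1), (H2). For small $\delta$ there is a power series*

$$
r_i^\delta=r_i^0+\delta\tilde r_i+\delta^2\tilde{\tilde r}_i+\cdots,
$$

*convergent in $C^2[0,\ell_i]$. Its coefficients solve $K_ir''+\omega^2r=0$, and all but $r_i^0$ vanish at $\ell_i$. The functions $\hat r_i:=\tilde r_i+\rho_i(r_i^0)'$ form the unique solution of*

$$
\begin{cases}
K_i\hat r_i''+\omega^2\hat r_i=0,\qquad \hat r_i(\ell_i)=\rho_i(r_i^0)'(\ell_i),\\
A\hat r(0)=f,\qquad \sum_iK_i\hat r_i'(0)=-\omega^2\sum_im_i\,c .
\end{cases}\tag{3.11}
$$

*The second order term is determined by the following conditions on $\check r_i:=\tilde{\tilde r}_i+\rho_i\tilde r_i'+\frac12\rho_i^2(r_i^0)''$:*

$$
(A\check r(0))_i=K_i\hat r_i'(0)+\omega^2m_ic,\qquad \sum_iK_i\check r_i'(0)=-\omega^2\sum_im_i\hat r_i(0).\tag{3.12}
$$

*Proof.* The function $w_i(x):=r_i^\delta(x+\delta\rho_i)$ solves a fixed differential equation with the analytic data $w_i(0)=a^\delta+\delta z_i^\delta$ and $K_iw_i'(0)=q_i^\delta$. Hence $w_i$ and $r_i^\delta$ are analytic in $\delta$, and $w=r^0+\delta\hat r+\delta^2\check r+\cdots$. The conditions at $\ell_i$ follow from $r_i^\delta(\ell_i)=u_i$.

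On a short edge $\dot p_{ij}=-\delta\tau_{ij}\omega^2c+O(\delta^2)$. So $p_{ij}(0)$ and $p_{ij}(1)$ differ from the mean value in (3.10) by $\pm\frac12\delta\tau_{ij}\omega^2c+O(\delta^2)$. The balance of forces at $v_i$ therefore gives

$$
(Aw(0))_i=\delta(Az^\delta)_i=\delta K_iw_i'(0)+\delta^2\omega^2m_ic+O(\delta^3).
$$

Next, $\ddot y_{ij}=O(\delta^2)$, so the mean of $y_{ij}$ is $\frac12(w_i(0)+w_j(0))+O(\delta^2)$. Summing the balance of forces over all vertices gives

$$
\sum_iK_iw_i'(0)=\sum_{ij\in E_s}\int_0^1\dot p_{ij}\,ds=-\delta\omega^2\sum_im_iw_i(0)+O(\delta^3).
$$

The coefficients of $\delta$ and $\delta^2$ in these two relations are the nodal conditions in (3.11) and (3.12). By (H1), the homogeneous version of either problem is (1.1) with $u=0$. Uniqueness follows from (H2). $\square$

**Remark 3.1.** Problem (3.11) is the auxiliary system (5.73) of [9]. Written for $\tilde r$, it is (5.68) there. Both (3.11) and (3.12) are inhomogeneous problems for the usual self-adjoint operator of the star. Conditions (3.12) replace the second order system (5.71) of [9], which does not hold as printed, see Example 4.2. This correction does not affect the topological derivative.

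## 4. The topological derivative of the energy

**Definition 4.1.** Following [9], the *topological derivative* of the energy at the center of the star is

$$
\mathcal T:=\lim_{\delta\downarrow0}\frac{\mathcal E^\delta-\mathcal E^0}{\delta}.
$$

**Theorem 4.1** (cf. [9, Theorem 6.1]). *Assume (H1), (H2). Then (1.2) is uniquely solvable for small $\delta>0$, and $\mathcal E^\delta=\mathcal E^0+\delta\mathcal T+O(\delta^2)$ with*

$$
2\mathcal T=\sum_i\rho_i\,f_i\cdot K_i^{-1}f_i-f\cdot A^+f+\omega^2\Big(\sum_i\rho_i-\sum_{ij\in E_s}\tau_{ij}\Big)|c|^2 .\tag{4.13}
$$

*In particular, $\mathcal T$ is a quadratic form in $\big(r^0(0),(r^0)'(0)\big)$. In terms of the solution $\hat r$ of (3.11), it is the form (6.88) of [9]:*

$$
\begin{aligned}
2\mathcal T=\sum_i\Big\{&\rho_iK_i(r_i^0)'(\ell_i)\cdot(r_i^0)'(\ell_i)+\omega^2\rho_i|r_i^0(\ell_i)|^2-\frac{\omega^2}2\sum_{j\leftrightarrow i}\tau_{ij}|r^0(0)|^2\\
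&-2K_i\hat r_i(0)\cdot(r_i^0)'(0)+\frac12\sum_{j\leftrightarrow i}\frac{K_{ij}}{\tau_{ij}}\big(\hat r_j(0)-\hat r_i(0)\big)\cdot\big(\hat r_j(0)-\hat r_i(0)\big)\Big\}.
\end{aligned}\tag{4.14}
$$

*Proof.* Insert the states of Lemma 3.1 into (2.7). Since $(y^\delta,p^\delta)=(y^0,p^0)+O(\delta)$, we obtain

$$
\mathcal E^\delta-\mathcal E^0=\frac\delta2\sum_e\sigma_e\int_0^1H_e\,ds+O(\delta^2),\qquad H_e:=p_e^0\cdot K_e^{-1}p_e^0+\omega^2|y_e^0|^2 .
$$

By (2.5), $\dot H_e=0$. On a long edge, evaluation at $s=0$ gives $H_i=f_i\cdot K_i^{-1}f_i+\omega^2|c|^2$. On the short edges, (3.9) and (1.4) give

$$
\sum_{ij\in E_s}\tau_{ij}H_{ij}=z^0\cdot Az^0+\omega^2|c|^2\sum_{ij\in E_s}\tau_{ij},\qquad z^0\cdot Az^0=f\cdot A^+f .
$$

This proves (4.13).

In (4.14), the first two terms are $\rho_iH_i$ evaluated at $s=1$. The third sums to $-\omega^2|c|^2\sum_{E_s}\tau_{ij}$. Because $A\hat r(0)=f$, the second line sums to $-2f\cdot\hat r(0)+\hat r(0)\cdot A\hat r(0)=-f\cdot A^+f$. So (4.14) agrees with (4.13). $\square$

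**Remark 4.1.** Put $K=\operatorname{diag}(K_i)$ and $R=\operatorname{diag}(\rho_iI)$. By (4.13), the polarization matrix of [9] can be taken to be

$$
P=\frac12\begin{pmatrix}\omega^2\big(\sum_i\rho_i-\sum_{E_s}\tau_{ij}\big)I&0\\0&RK-KA^+K\end{pmatrix}.
$$

**Example 4.1.** Consider a planar star with $n\ge3$ equally spaced unit directions $\mathbf e_i$. Let $\ell_i=\ell$, $\rho_i=\rho$ and $u_i=\mu\mathbf e_i$ with $\mu\ne0$, and let all stiffness matrices equal $\kappa I$. We insert the regular $n$-gon, so $\tau_{ij}=2\rho\sin(\pi/n)$. Put $k=\omega/\sqrt\kappa$ and assume $\sin2k\ell\ne0$, which ensures (H2). Then

$$
r_i^0(x)=\mu\,\frac{\sin kx}{\sin k\ell}\,\mathbf e_i,\qquad c=0,\qquad Af=\frac{2\kappa}{\rho}\sin(\pi/n)\,f,
$$

and (4.13) gives

$$
\mathcal T=\frac{n\rho\,\omega^2\mu^2}{2\sin^2k\ell}\Big(1-\frac1{2\sin(\pi/n)}\Big).
$$

A small hole raises the energy for $n\le5$ and lowers it for $n\ge7$. For the hexagon the derivative vanishes, in contrast to the negative value listed in [9, (6.97)].

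**Example 4.2.** Take the same geometry with $n=3$, $\kappa=1$ and $\omega=0$. Put $\tau=\sqrt3\rho$ and $\gamma=\rho-\tau/3>0$. The solution is affine on each edge, and the balance of forces gives $r^\delta(v_i)=\frac13\delta\tau\,(r_i^\delta)'$. Hence

$$
r_i^\delta(x)=u_i+\frac{x-\ell}{\ell-\delta\gamma}\,u_i,\qquad \mathcal E^\delta=\frac{3\mu^2}{2(\ell-\delta\gamma)} .
$$

So $\mathcal T=3\gamma\mu^2/(2\ell^2)$, in agreement with (4.13). The second order term is $\tilde{\tilde r}_i=\gamma^2\ell^{-3}(x-\ell)u_i\neq0$, whereas [9, (5.71)] forces it to vanish when $\omega=0$.

## 5. Compliance and other subgraphs

The same proof applies when forces are prescribed at the outer ends. Let $\Pi_i$ be orthogonal projections in $\mathbf R^d$, and let $u_i\in\operatorname{ran}\Pi_i$, $g_i\in\ker\Pi_i$. Replace the Dirichlet conditions by

$$
\Pi_ir_i(\ell_i)=u_i,\qquad (I-\Pi_i)K_ir_i'(\ell_i)=g_i,
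$$

and subtract $\sum_ig_i\cdot r_i(\ell_i)$ from the energy. Assume (H1), and assume (H2) for these boundary conditions with $u=g=0$.

The right side of (2.8) is now $\sum_i\big(p_i(1)\cdot u_i+g_i\cdot y_i(1)\big)$. Hence

$$
2\mathcal E(y,p)=\sum_i\big(p_i(1)\cdot u_i-g_i\cdot y_i(1)\big).
$$

So $\sum_i(p_i\cdot y_i^0-p_i^0\cdot y_i)(1)$ is still twice the difference of the energies, and Lemma 2.1 holds. In Lemma 3.1 only the first equation of (3.10) changes, to $\Pi_iy_i(1)+(I-\Pi_i)p_i(1)=u_i+g_i$. Formula (4.13) therefore remains valid. For $u=0$, the compliance $\sum_ig_i\cdot r_i(\ell_i)$ considered in [9, Section 7] equals $-2\mathcal E$, and its topological derivative is $-2\mathcal T$.

**Remark 5.1.** The connected graph $G_s$ may also have vertices to which no long edge is attached. Each of them adds one unknown $z_i$ and one balance equation to (3.10). Both lemmas and formula (4.13) hold with the same proofs, if $A$ is the Laplacian of all of $G_s$ and $f_i=0$ at the additional vertices.
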